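# The Price of Sign Reversals in Global Group Testing With Monotone Dynamic Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** A dynamic covariate effect may be positive at some quantile levels of an outcome and negative at others. We determine how much such reversals obstruct detection when each conditional quantile is an unknown function, monotone in each covariate. For designs that include independent covariates with finite variances and all nonsingular Gaussian designs, the slopes of a working linear quantile regression vanish at a level exactly when the covariates have no effect there. For independent covariates, we find the minimax sample size for testing interval quantile independence against effects of a fixed small strength. Suppose that at most $s$ of $J$ covariates are relevant, $\log J$ is at most polynomial in $s$, and directions change at no more than a fixed number $k$ of levels. The sample size is then $s^{k+2}\log(1+\sqrt J/s)$, up to powers of $\log s$, and marginal rank statistics attain it. For independent covariates with finitely many values, we also prove sure screening without a marginal signal condition. Screening is much harder than testing: one reversal level can force a sample size of $\exp(\sqrt s/10)$.

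*Key words and phrases:* Dynamic effects; Interval quantile independence; Minimax testing; Monotonicity; Variable screening.

## 1. Introduction

Deciding whether a group of covariates is related to an outcome is difficult when their effects vary across the outcome distribution. A gene may lower a disease marker among subjects with small values and raise it among those with large values. An analysis of the mean, or of one quantile, can miss such a gene. This concern led Zheng et al. (2015) and Zhu et al. (2018) to assess relevance over an interval of quantile levels.

Let $Y$ be a continuous outcome and $\boldsymbol X=(X_1,\ldots,X_J)^{\mathsf T}$ a group of covariates. Write $Q_Y(\tau\mid\boldsymbol X)$ and $Q_Y(\tau)$ for the conditional and unconditional quantile functions. For $\Delta=[\tau_L,\tau_U]$ with $0<\tau_L<\tau_U<1$, consider

$$H_0:\quad Q_Y(\tau\mid\boldsymbol X)=Q_Y(\tau)\ \text{ a.s. for every }\tau\in\Delta .$$

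Let $\mathcal M_\Delta$ be the set of covariates on which $Q_Y(\tau\mid\boldsymbol x)$ depends for some $\tau\in\Delta$, and define $\mathcal M_{(0,1)}$ likewise.

Cui and Peng (preprint) test $H_0$ and screen for $\mathcal M_\Delta$ through the slopes $\widetilde{\boldsymbol\beta}(\tau)$ of a working linear quantile regression, which need not be correctly specified. Their test is consistent when these slopes are nonzero. This leaves open whether real dynamic effects produce nonzero slopes, since effects of opposite signs might cancel. They also pose the case of diverging $J$ as an open problem.

We answer both questions for a nonparametric class of dynamic effects. At each level $\tau\in(0,1)$, the conditional quantile is monotone in each covariate. The directions may change with $\tau$, and interactions of every order are allowed. Our results are as follows.

1. **Complete cancellation is impossible.** For a class of designs that includes independent and correlated Gaussian covariates, $\widetilde{\boldsymbol\beta}(\tau)=\boldsymbol 0$ if and only if $Q_Y(\tau\mid\boldsymbol X)=Q_Y(\tau)$ a.s. The number of reversals is unrestricted (Theorem 1).
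2. **Each reversal level multiplies the required sample size by the number of relevant covariates.** Consider independent covariates, effects of fixed small strength, a fixed number $k$ of reversal levels, and $\log J$ at most polynomial in the sparsity $s$. Up to powers of $\log s$, the minimax sample size is
$$s^{k+2}\log(1+\sqrt J/s).\tag{1.1}$$
Without sparsity, this is of order $J^{k+3/2}$ (Theorems 2 and 3).
3. **Finding the relevant covariates is harder than detecting them.** For independent covariates with finitely many values, at most $s+1$ passes of conditional screening retain every covariate with a sufficiently strong conditional effect. The sample size used is at least exponential in $s$. With one reversal level, no method succeeds with polynomially many observations (Theorems 4 and 5).

Several lines of earlier work are close. Li and Duan (1989) showed that, under a linear conditional mean condition on the design, a misspecified linear fit recovers the direction of a single index. Angrist et al. (2006) interpreted misspecified quantile regression as a weighted least squares approximation. Neither result prevents the slopes from vanishing in our class. Wang et al. (2018) and Zhang et al. (2018) test for quantile effects by aggregating marginal signals. Theorem 2 shows how large those signals must be when the joint effect is large.

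For sparse linear regression, the analogue of (1.1) is $s\log(1+\sqrt J/s)$; see Ingster et al. (2010) and Arias-Castro et al. (2011). The extra factor $s$ at $k=0$ reflects the known fact that a monotone Boolean function can have very weak correlations with its inputs (Kahn et al., 1988; Blum et al., 1998). We recall that the exponent $3/2$ also occurs in uniformity testing for unate distributions, and we claim no novelty for $k=0$.

Our proofs use a correlation inequality and a random monotone function due to Talagrand (1996). Blum et al. (1998) and Dachman-Soled et al. (2015) used such functions for lower bounds in learning theory. The new ingredients are an argument that orders covariates by the levels at which they reverse, and a cascade of rare strata showing that this argument is sharp.

## 2. The Global Testing Framework

### 2.1 Formulation and the signal in the working model

Let $\boldsymbol X$ take values in a product $\mathcal X$ of subsets of $\mathbb R$. Fix a version $F(y\mid\boldsymbol x)$ of the conditional distribution function, and assume that it is continuous and strictly increasing in $y\in\mathbb R$. Define

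$$\Gamma(\tau)=E\,\big|F\{Q_Y(\tau)\mid\boldsymbol X\}-\tau\big| .$$

Then $\Gamma(\tau)\le 1/2$, and $\Gamma(\tau)=0$ exactly when $Q_Y(\tau\mid\boldsymbol X)=Q_Y(\tau)$ a.s.

**Definition 1.** The effects are *levelwise monotone* if, for every $\tau\in(0,1)$ and every $j$, there is a sign $\sigma_j(\tau)\in\{-1,1\}$ such that $\sigma_j(\tau)Q_Y(\tau\mid\boldsymbol x)$ is nondecreasing in $x_j$ on $\mathcal X$. They have *at most $k$ reversal levels* if $k$ points cut $(0,1)$ into open intervals on each of which all the signs can be taken constant.

Linear quantile regression on $(0,1)$ is levelwise monotone. So is every model of the form

$$Q_Y(\tau\mid\boldsymbol x)=m_\tau\{\beta_1(\tau)x_1,\ldots,\beta_J(\tau)x_J\}$$

with coordinatewise nondecreasing functions $m_\tau$. The condition concerns all levels, including those outside $\Delta$, and $k$ counts the reversal levels of all covariates together.

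Put $\boldsymbol Z=(1,\boldsymbol X^{\mathsf T})^{\mathsf T}$. When $E(\boldsymbol Z\boldsymbol Z^{\mathsf T})$ is finite and positive definite, the equation

$$E[\boldsymbol Z\{I(Y\le\boldsymbol Z^{\mathsf T}\boldsymbol b)-\tau\}]=\boldsymbol 0\tag{2.1}$$

has a unique solution (Cui and Peng, preprint, Lemma S2). Its last $J$ components form $\widetilde{\boldsymbol\beta}(\tau)$.

**Theorem 1.** *Suppose that the effects are levelwise monotone and that the law of $\boldsymbol X$ has the same null sets as the product of its marginals. Fix $\tau\in(0,1)$.*

*(a) If $\Gamma(\tau)>0$, there is an index $j$ such that $F\{Q_Y(\tau)\mid\boldsymbol X\}$ is a.s. equal to a function monotone in $X_j$, and is not a.s. a function of $\boldsymbol X_{-j}$.*

*(b) Suppose also that $E(\boldsymbol Z\boldsymbol Z^{\mathsf T})$ is finite and positive definite, and that each $E(X_j\mid\boldsymbol X_{-j})$ is affine. Then $\widetilde{\boldsymbol\beta}(\tau)=\boldsymbol 0$ if and only if $\Gamma(\tau)=0$.*

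All proofs are in the Supplementary Material below.

**Remark 1:** The design conditions hold for nondegenerate independent covariates with finite variances, and for every nonsingular Gaussian design. For fixed $J$ and under their regularity conditions, Cui and Peng prove consistency whenever $\widetilde{\boldsymbol\beta}$ is nonzero somewhere on $\Delta$. For these designs, their test is therefore consistent against every levelwise monotone violation of $H_0$.

A diverging $J$ requires a quantitative statement. Let $\boldsymbol X'$ be an independent copy of $\boldsymbol X$. Define the centered ranks and their marginal scores by

$$R_j=E\{\operatorname{sign}(X_j-X_j')\mid X_j\},\qquad d_j(\tau)=\operatorname{cov}[R_j,I\{Y\le Q_Y(\tau)\}].$$

The $d_j(\tau)$ are the scores in (2.1) at the fit with no slopes, after each covariate is replaced by its rank. Put

$$\Lambda(s,k,\gamma)=60\,\big[(k+1)s\log\{2(k+1)s/\gamma\}\big]^{1/2}.$$

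**Theorem 2.** *Suppose that the covariates are independent, the effects are levelwise monotone with at most $k$ reversal levels, and $|\mathcal M_{(0,1)}|\le s$. If $\Gamma(\tau)\ge\gamma>0$, then*

$$\sum_{j=1}^J|d_j(\tau)|\ \ge\ \frac{\Gamma(\tau)}{8\,\Lambda(s,k,\gamma)^k}.$$

*With no restriction on the number of reversal levels, the bound holds with $k=s$.*

The marginal distributions are arbitrary. No smoothness in $\boldsymbol x$ and no separation between reversal levels is required.

### 2.2 The proposed testing procedure and its optimality

Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,1/2]$. Given $n$ independent observations, put $m=\lfloor n/5\rfloor$ and proceed as follows.

(1.a) Divide $\Delta$ into $L=\lceil4/\gamma\rceil$ equal subintervals. From the first $m$ outcomes, compute the sample quantile $\widehat y_l$ at the midpoint of the $l$th subinterval.

(1.b) Arrange $4m$ further observations in pairs $(\boldsymbol X^i,Y^i)$, $(\check{\boldsymbol X}^i,\check Y^i)$, for $i=1,\ldots,2m$. Taking signs coordinatewise, set
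$$\boldsymbol V_{il}=\operatorname{sign}(\boldsymbol X^i-\check{\boldsymbol X}^i)\{I(Y^i\le\widehat y_l)-I(\check Y^i\le\widehat y_l)\}.$$

(1.c) Compute
$$T_l=\frac1{m^2}\sum_{i\le m<i'}\boldsymbol V_{il}^{\mathsf T}\boldsymbol V_{i'l},\qquad v_l=\frac1{m^4}\sum_{i\le m<i'}(\boldsymbol V_{il}^{\mathsf T}\boldsymbol V_{i'l})^2,\qquad U_l=\Big\|\frac1m\sum_{i\le m}\boldsymbol V_{il}\Big\|_\infty .$$

(1.d) Reject $H_0$ if, for some $l$, either $T_l>(4Lv_l/\alpha)^{1/2}$ or $U_l>\{2\log(8LJ/\alpha)/m\}^{1/2}$.

The procedure does not use $s$, $k$, the directions or the covariate distributions.

Let $\mathcal P(J,s,k,\gamma)$ be the class of laws with independent covariates, levelwise monotone effects with at most $k$ reversal levels, $|\mathcal M_{(0,1)}|\le s$, and $\max_{\tau\in\Delta}\Gamma(\tau)\ge\gamma$. Write

$$r=s^{k+2}\log(1+\sqrt J/s).$$

**Theorem 3** (Minimax sample size). *Fix $k\ge0$, and let $2\le s\le J$.*

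*(a) There is $C=C(\alpha,\gamma,\Delta,k)$ such that the following holds whenever $n\ge Cr(\log s)^{k+1}$. Procedure (1.a)–(1.d) has level at most $\alpha$ under $H_0$, whatever the law of $\boldsymbol X$. It has power at least $1-\alpha$ throughout $\mathcal P(J,s,k,\gamma)$.*

*(b) There is $\gamma_0=\gamma_0(\Delta)>0$ with the following property. For all $\nu,\varepsilon>0$ there are $c,s_0>0$, depending only on $(\nu,\varepsilon,\Delta,k)$, such that if*

$$\gamma\le\gamma_0,\qquad s\ge s_0,\qquad J\le\exp(s^\nu),\qquad n\le c\,r(\log s)^{-4k-2},$$

*then, for every test, the maximal type I error and the maximal type II error over $\mathcal P(J,s,k,\gamma)$ sum to at least $1-\varepsilon$. This remains true when the covariates are known to be fair binary variables, the null is full independence of $Y$ and $\boldsymbol X$, and each covariate reverses at most once.*

**Remark 2:** Part (b) applies to all tests, including those that use interactions or levels outside $\Delta$. In the worst case, they improve on marginal rank scores by at most powers of $\log s$. Since $k$ is arbitrary, no sample size polynomial in $s$ suffices if we know only that each covariate reverses at most once.

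**Remark 3:** The exponent has the following informal explanation, with logarithms ignored. A strong monotone effect of $s$ covariates can leave a linear trace of size only $s^{-1/2}$. An opposite effect within a stratum of probability $s^{-1/2}$ can cancel that trace. The covariates defining this stratum leave a trace of size $s^{-1}$, which a rarer stratum can cancel in turn. Each step uses one reversal level. Theorem 2 shows that no other arrangement does substantially better.

## 3. Variable Screening in Ultra-high Dimensional Setting

### 3.1 The proposed conditional screening procedure

Now write $p$ for the number of covariates, and suppose that each takes at most $K$ values, all with positive probability. Let $\mathcal M_\Delta(\gamma)$ consist of the indices $j$ for which there is $\tau\in\Delta$ with

$$E\,\big|F\{q(\boldsymbol X_{-j})\mid\boldsymbol X\}-\tau\big|\ge\gamma\quad\text{for every function }q .$$

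This says that the $\tau$th conditional quantile cannot be fitted well without $X_j$. It places no condition on marginal association. For any given law, $\mathcal M_\Delta(\gamma)=\mathcal M_\Delta$ when $\gamma$ is small enough.

We iterate conditional screening, in the spirit of Fan and Lv (2008) and Barut et al. (2016). For an index set $\mathcal C$, let $\widehat Q(\tau\mid\boldsymbol z_{\mathcal C})$ be the sample quantile of $Y$ in the cell $\boldsymbol X_{\mathcal C}=\boldsymbol z_{\mathcal C}$. Set

$$\theta=\gamma\big/\{16\,s\,\Lambda(s,k,\gamma/2)^k\}.$$

(2.a) Start with $\mathcal C=\emptyset$.

(2.b) For each $j\notin\mathcal C$, compute
$$\widehat w_j(\mathcal C)=\sup_{\tau\in\Delta}\sum_{\boldsymbol z}\Big|\frac1n\sum_{i=1}^nI(\boldsymbol X^i_{\mathcal C\cup\{j\}}=\boldsymbol z)\big[I\{Y^i\le\widehat Q(\tau\mid\boldsymbol z_{\mathcal C})\}-\tau\big]\Big| .$$

(2.c) Add to $\mathcal C$ every $j$ with $\widehat w_j(\mathcal C)\ge\theta/2$, and return to (2.b). If there is no such $j$, output $\widehat{\mathcal M}=\mathcal C$.

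**Theorem 4.** *Suppose that the covariates are independent with at most $K$ values each, the effects are levelwise monotone, and $|\mathcal M_{(0,1)}|\le s$. Let $k$ be a bound on the number of reversal levels, or let $k=s$. With probability at least*

$$1-2p(K+1)^{s+1}\exp\{-2n\theta^2/(225K^{2s+2})\},$$

*the procedure stops within $s+1$ passes and $\mathcal M_\Delta(\gamma)\subseteq\widehat{\mathcal M}\subseteq\mathcal M_{(0,1)}$.*

**Corollary 1** (Sure screening). *Under the conditions of Theorem 4, let $K$ be fixed and $\log p=O(n^a)$. Suppose that $\mathcal M_\Delta=\mathcal M_\Delta(\gamma)$ for $\gamma=n^{-\zeta}$, where $a,\zeta>0$ and $a+2\zeta<1$. Suppose either that $k$ is fixed and $s=o(\log n)$, or that $k=s=o(\log n/\log\log n)$. Then*

$$\operatorname{pr}(\mathcal M_\Delta\subseteq\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le s)\to1 .$$

### 3.2 A limit for all screening procedures

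The cost of testing is polynomial in $s$ for fixed $k$. The cost of screening is not.

**Theorem 5.** *There are $\gamma_1,s_1>0$, depending only on $\Delta$, with the following property. Let $s\ge s_1$, $p\ge2s$ and $n\le\exp(\sqrt s/10)$. Consider any procedure that retains at most $p/4$ covariates. There is a law under which it misses a member of $\mathcal M_\Delta(\gamma_1)$ with probability at least $1/3$. This law has independent fair binary covariates, $|\mathcal M_{(0,1)}|\le s$, and levelwise monotone effects with at most one reversal level.*

## 4. Remarks

Under the stated design conditions, a working linear model detects every levelwise monotone departure from interval quantile independence. For independent covariates, its rank scores also attain the minimax sample size up to logarithmic factors, in the range covered by Theorem 3.

Some questions remain open. The bounds in Theorem 3 differ by a power of $\log s$, and they concern fixed $k$ and fixed signal strength. For dependent covariates we prove only the qualitative Theorem 1. Our optimal test is of score type, and we do not analyze the Wald statistic of Cui and Peng for diverging $J$. For screening, the positive result requires discrete covariates, and a gap remains between the exponents $\sqrt s$ and $s$.

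## Supplementary Material

For a fixed $y$, write $u(\boldsymbol x)=F(y\mid\boldsymbol x)$ and

$$A_t=\{\boldsymbol x:u(\boldsymbol x)\ge t\}=\{\boldsymbol x:Q_Y(t\mid\boldsymbol x)\le y\},\qquad 0<t<1 .$$

These sets grow as $t$ decreases. Under levelwise monotonicity, the indicator of $A_t$ is monotone in $x_j$ with direction $-\sigma_j(t)$.

### S1. Proofs for Section 2

#### S1.1 Proof of Theorem 1

Take $y=Q_Y(\tau)$, so that $Eu=\tau$.

*Part (a).* Let $S$ be the set of $j$ for which $u(\boldsymbol X)$ is not a.s. a function of $\boldsymbol X_{-j}$. Null sets may be computed under the product of the marginals. Hence $u(\boldsymbol X)$ is a.s. a function of $\boldsymbol X_S$. By Fubini's theorem, we may fix the coordinates outside $S$ at suitable values without changing $u(\boldsymbol X)$ a.s. This preserves the monotonicity of each $A_t$.

Let $t_*<t^*$ be the essential infimum and supremum of $u$. Suppose that, for some $j\in S$, the sets $A_t$ with $t\in(t_*,t^*)$ share a direction in $x_j$. Then

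$$t_*+\int_{t_*}^{t^*}I(\boldsymbol x\in A_t)\,dt$$

is monotone in $x_j$ and equals $u$ a.s., as required.

Otherwise, every $j\in S$ has two levels in $(t_*,t^*)$: one at which $A_t$ is nondecreasing in $x_j$, and one at which it is nonincreasing. Choose $\boldsymbol x$ with $u(\boldsymbol x)$ above all these levels, and $\boldsymbol x'$ with $u(\boldsymbol x')$ below all of them. For each $j$, at one of its two levels, say $t_j$, replacing $x_j$ by $x_j'$ cannot move a point out of $A_{t_j}$.

Starting from $\boldsymbol x$, make the replacements in decreasing order of $t_j$. Because the sets are nested, the current point lies in $A_{t_j}$ just before coordinate $j$ is replaced, and hence just after. Thus $u(\boldsymbol x')\ge\min_jt_j$, a contradiction.

*Part (b).* A solution of (2.1) with zero slopes must have intercept $Q_Y(\tau)$. Hence $\widetilde{\boldsymbol\beta}(\tau)=\boldsymbol0$ if and only if $E\{\boldsymbol Z(u-\tau)\}=\boldsymbol0$. This holds if $\Gamma(\tau)=0$.

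If $\Gamma(\tau)>0$, take $j$ from part (a). The conditional covariance of $X_j$ and $u$ given $\boldsymbol X_{-j}$ has a fixed sign, and it vanishes only where $u$ is conditionally constant. Therefore

$$E[\{X_j-E(X_j\mid\boldsymbol X_{-j})\}(u-\tau)]\ne0 .$$

The first factor is a linear combination of the entries of $\boldsymbol Z$, so $E\{\boldsymbol Z(u-\tau)\}\ne\boldsymbol0$. ∎

#### S1.2 Proof of Theorem 2

Take $y=Q_Y(\tau)$, $S=\mathcal M_{(0,1)}$ and $\Lambda=\Lambda(s,k,\gamma)$. The function $u$ depends only on $\boldsymbol x_S$. For $N\subseteq S$, let $\boldsymbol X^{[N]}$ be $\boldsymbol X$ with its coordinates in $N$ replaced by those of $\boldsymbol X'$.

*Step 1: influences of level sets.* Put

$$\iota_j(t)=\tfrac12\operatorname{pr}\{I(\boldsymbol X\in A_t)\ne I(\boldsymbol X^{[j]}\in A_t)\}.$$

Exchanging $X_j$ and $X_j'$ gives $E\{R_jI(\boldsymbol X\in A_t)\}=-\sigma_j(t)\iota_j(t)$. Integrating in $t$ yields

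$$d_j(\tau)=-\int_0^1\sigma_j(t)\iota_j(t)\,dt,\qquad \int_0^1\iota_j(t)\,dt=\tfrac12E|u(\boldsymbol X)-u(\boldsymbol X^{[j]})| .\tag{S.1}$$

The variable $R=-\sum_{j\in S}\sigma_j(t)R_j$ is a sum of independent centered variables in $[-1,1]$. Hence $Ee^{\lambda R}\le e^{\lambda^2s/2}$. Jensen's inequality gives

$$\lambda E(R\mid A_t)\le\log\{1/\operatorname{pr}(A_t)\}+\lambda^2s/2 .$$

Optimizing in $\lambda$, and arguing likewise for $-R$ on $A_t^c$, we obtain

$$\sum_{j\in S}\iota_j(t)\le\min[\omega\{\operatorname{pr}(A_t)\},\omega\{\operatorname{pr}(A_t^c)\}],\qquad \omega(z)=z\{2s\log(1/z)\}^{1/2}.\tag{S.2}$$

This is the inequality of Talagrand (1996) mentioned in Section 1. The function $\omega$ is concave on $[0,1]$, with $\omega(0)=0$.

*Step 2: reversal sets.* For each $j\in S$ there is a set $\mathcal T_j\subseteq(0,1)$ with two properties:

- $A_t$ does not depend on $x_j$ when $t\in\mathcal T_j$;
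- $\sigma_j$ can be taken constant on any interval disjoint from $\mathcal T_j$.

To see this, note that $Q_Y(t\mid\boldsymbol x)$ is continuous in $t$. The levels at which it is nondecreasing in $x_j$ therefore form a relatively closed set, as do the levels at which it is nonincreasing. These two sets cover $(0,1)$. By connectedness, their intersection has both properties.

If there are at most $k$ reversal levels, we instead take $\mathcal T_j$ to be the set of cut points at which $\sigma_j$ changes. It has both properties by the same continuity.

*Step 3: a gap between scales.* Define

$$M(t)=\min\{E(u-t)_+,\,E(t-u)_+\}.$$

The minimum is the first term for $t\ge\tau$ and the second for $t\le\tau$. So $M$ is continuous, nondecreasing on $[0,\tau]$ and nonincreasing on $[\tau,1]$. It vanishes at $0$ and $1$, and $M(\tau)=\Gamma(\tau)/2$.

Let $\mu_j=\sup_{t\in\mathcal T_j}M(t)$, with $\mu_j=0$ if $\mathcal T_j$ is empty. Let $\epsilon_i=\Lambda^{-i}\Gamma(\tau)/2$. In both cases of the theorem, the $\mu_j$ take at most $k$ distinct positive values. Hence some $i\in\{0,\ldots,k\}$ has no $\mu_j$ in $(\epsilon_{i+1},\epsilon_i]$. Fix this $i$, and put

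$$N=\{j\in S:\mu_j\le\epsilon_{i+1}\}.$$

*Step 4: the covariates in $N$ are influential.* For $j\in S\setminus N$, choose $t_j\in\mathcal T_j$ with $M(t_j)\ge\epsilon_i$. Let $t_-$ and $t_+$ be the smallest and largest of $\tau$ and these $t_j$. Then

$$E(u-t_+)_+\ge\epsilon_i,\qquad E(t_--u)_+\ge\epsilon_i .$$

Suppose that $u(\boldsymbol x)\ge t_+$ and $\boldsymbol x'_N=\boldsymbol x_N$. Replace the coordinates in $S\setminus N$ in decreasing order of $t_j$. Since $A_{t_j}$ does not depend on $x_j$, the argument of S1.1 gives $u(\boldsymbol x')\ge t_-$.

Let $B=\{\boldsymbol x_N:\operatorname{pr}(u\ge t_+\mid\boldsymbol X_N=\boldsymbol x_N)>0\}$. It follows that, almost surely, $u\ge t_-$ when $\boldsymbol X_N\in B$, and $u<t_+$ when $\boldsymbol X_N\notin B$.

If $\operatorname{pr}(\boldsymbol X_N\in B)\le1/2$, exchangeability and independence give

$$E|u(\boldsymbol X)-u(\boldsymbol X^{[N]})|\ge2E[\{u(\boldsymbol X)-t_+\}_+I(\boldsymbol X_N'\notin B)]\ge\epsilon_i .$$

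Otherwise, the same bound follows by using $\{t_--u(\boldsymbol X)\}_+I(\boldsymbol X'_N\in B)$. Resampling one coordinate at a time and applying (S.1), we conclude that

$$\sum_{j\in N}\int_0^1\iota_j(t)\,dt\ge\epsilon_i/2 .\tag{S.3}$$

*Step 5: little of this influence cancels.* The set $O=\{t:M(t)>\epsilon_{i+1}\}$ is an interval $(a,b)$ with

$$E(a-u)_+=E(u-b)_+=\epsilon_{i+1}.$$

For $j\in N$, it is disjoint from $\mathcal T_j$, so $\sigma_j$ can be taken constant on it. By (S.1),

$$|d_j(\tau)|\ge\int_0^1\iota_j(t)\,dt-2\int_{O^c}\iota_j(t)\,dt .$$

Now $\int_b^1\operatorname{pr}(A_t)\,dt=\int_0^a\operatorname{pr}(A_t^c)\,dt=\epsilon_{i+1}$. Extend each integrand by zero to $[0,1]$. Then (S.2) and Jensen's inequality give $\sum_j\int_{O^c}\iota_j\le2\omega(\epsilon_{i+1})$. With (S.3),

$$\sum_j|d_j(\tau)|\ge\epsilon_i/2-4\omega(\epsilon_{i+1}).$$

Put $\ell=\log\{2(k+1)s/\gamma\}\ge\log4$. Then $\log\Lambda\le\log60+\ell\le4\ell$, and so $\log(1/\epsilon_{i+1})\le5(k+1)\ell$. Consequently

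$$4\omega(\epsilon_{i+1})\le4\epsilon_i\sqrt{10}/60\le\epsilon_i/4 .$$

Thus $\sum_j|d_j(\tau)|\ge\epsilon_k/4$, which is the claim. ∎

#### S1.3 Proof of Theorem 3(a)

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $m$ observations has uniform error above $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$.

Let $\tau_l$ be the value of the marginal distribution function of $Y$ at $\widehat y_l$. If $C$ is large, then with probability at least $1-\alpha/2$, each $\tau_l$ lies in the $l$th subinterval. Condition on a first subsample for which this holds.

*Level.* Under $H_0$, the indicator $I(Y\le\widehat y_l)$ is independent of $\boldsymbol X$. Exchanging the two indicators in a pair shows that $\boldsymbol V_{il}$ is symmetric about zero. Given these vectors up to sign, $T_l$ has mean zero and variance $v_l$.

Chebyshev's inequality bounds the probability of the first event in (1.d) by $\alpha/(4L)$. Hoeffding's inequality and a union bound give the same bound for the second. The level is therefore at most $\alpha$.

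*Power.* We have $E|F\{Q_Y(\tau)\mid\boldsymbol X\}-F\{Q_Y(\tau')\mid\boldsymbol X\}|=|\tau-\tau'|$, so $\Gamma$ is 2-Lipschitz. Hence $\Gamma(\tau_l)\ge\gamma/2$ for some $l$. Fix this $l$.

The vector $\boldsymbol\mu=E\boldsymbol V_{il}$ has entries $2d_j(\tau_l)$, of which at most $s$ are nonzero. By Theorem 2, $\|\boldsymbol\mu\|_1\ge h:=c(s\log s)^{-k/2}$, where $c=c(k,\gamma)>0$. Therefore

$$\|\boldsymbol\mu\|_\infty\ge h/s,\qquad \|\boldsymbol\mu\|_2^2\ge h^2/s .$$

By Hoeffding's inequality, $U_l$ leads to rejection with probability at least $1-\alpha/2$ when $m\ge Cs^2h^{-2}\log J$.

The coordinates of $\operatorname{sign}(\boldsymbol X-\boldsymbol X')$ are independent and centered. So $E\boldsymbol V_{il}\boldsymbol V_{il}^{\mathsf T}$ has all eigenvalues at most one. It follows that

$$ET_l=\|\boldsymbol\mu\|_2^2,\qquad \operatorname{var}(T_l)\le\frac{2\|\boldsymbol\mu\|_2^2}m+\frac J{m^2},\qquad Ev_l\le\frac J{m^2}.$$

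By Chebyshev's and Markov's inequalities, $T_l$ leads to rejection with probability at least $1-\alpha/2$ when $m\ge Cs\sqrt J\,h^{-2}$.

Considering $J\le s^2$ and $J>s^2$ separately shows that

$$\min(\log J,\sqrt J/s)\le C\log s\,\log(1+\sqrt J/s).$$

Thus one of the two sample size conditions holds. ∎

#### S1.4 A random monotone function

For $\boldsymbol x\in\{0,1\}^b$, let $|\boldsymbol x|$ be the number of ones. Say that $\boldsymbol x$ *satisfies* a tuple in $\{1,\ldots,b\}^w$ if it equals one at every entry of the tuple.

For $0<\lambda\le1$, take a Poisson process on these tuples with mean $\lambda(2/b)^w$ at each. Let $g(\boldsymbol x)=1$ if $\boldsymbol x$ satisfies some tuple of the process, and $g(\boldsymbol x)=0$ otherwise. Then $g$ is nondecreasing, and

$$e(\boldsymbol x):=\operatorname{pr}\{g(\boldsymbol x)=1\}=1-\exp\{-\lambda(2|\boldsymbol x|/b)^w\}.$$

The next lemma is a version of the argument of Blum et al. (1998).

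**Lemma S1.** *Let $w\le b/8$, and let $\boldsymbol X^1,\ldots,\boldsymbol X^n$ be independent and uniform on $\{0,1\}^b$. The labels $g(\boldsymbol X^i)$ can be coupled with conditionally independent Bernoulli variables of means $e(\boldsymbol X^i)$, so that all agree with probability at least $1-n^2(3/4)^w$. Moreover, for any fixed $f$ with values in $[0,1]$, the variable $E\{f(\boldsymbol X)g(\boldsymbol X)\mid g\}$ has variance at most $4(3/4)^w$.*

*Proof.* Let $\mathcal S_i$ be the set of tuples satisfied by $\boldsymbol X^i$. Take independent Poisson processes $\Pi_i$ on $\mathcal S_i$ with the stated intensity. The Bernoulli variables are $I(\Pi_i\ne\emptyset)$.

Build the process defining $g$ from $\Pi_i$ on $\mathcal S_i\setminus\bigcup_{l<i}\mathcal S_l$, and from an independent process elsewhere. All labels agree unless some $\Pi_i$ has a point in $\mathcal S_l$ with $l\ne i$.

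For a given pair $(i,l)$, the expected number of such points is $\lambda2^w$ times the probability that both observations satisfy a uniform random tuple. Reveal the entries of this tuple one at a time. Each repeats an earlier entry with probability at most $w/b$. A new entry is a common one of the two observations with probability $1/4$. The expected number is thus at most

$$2^w(1/4+w/b)^w\le(3/4)^w .$$

A union bound gives the first claim. The second follows by using the case $n=2$ to compute the second moment. ∎

#### S1.5 Proof of Theorem 3(b)

We construct outcomes in $(0,1)$. A logit transformation then gives outcomes on $\mathbb R$ without changing $\Gamma$, the directions or the testing problem. Constants may depend on $(\Delta,k,\nu)$, and limits are taken as $s\to\infty$. We may assume $n\le s^{k+2+\nu}$.

*Step 1: strata.* Put

$$b=\Big\lfloor\frac s{k+1}\Big\rfloor,\qquad w=\lceil8(k+2+\nu)\log s\rceil,\qquad \eta=\frac{w^{3/2}}{\sqrt b},\qquad \rho=\frac{w^2}{\sqrt b}.$$

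Then $n^2(3/4)^w\to0$, $\rho\to0$ and $\eta/\rho\to0$.

Take $k+1$ blocks of $b$ fair bits, indexed by $i=0,\ldots,k$. On block $i$, independently draw a function $g_i$ as in S1.4 with $\lambda=\rho^i$. Define the stratum

$$H(\boldsymbol x)=\max\{i:g_i=1\},$$

with $H=-1$ if every $g_i$ is zero.

Let $\xi_i$ be twice the proportion of ones in block $i$, truncated to $[1-\sqrt{w/b},\,1+\sqrt{w/b}]$. By Hoeffding's inequality, truncation changes its value with probability at most $2e^{-w/2}$. Put $e_i=1-\exp(-\rho^i\xi_i^w)$. Let $\underline e_i$ and $\bar e_i$ be its values at the two truncation points.

Since $\xi_i^w=1+O(\eta)$,

$$\bar e_i\asymp\rho^i,\qquad \bar e_i-\underline e_i\le C\eta\rho^i .\tag{S.4}$$

Also, $e_i$ is nondecreasing in block $i$, and changing one bit changes it by at most $C\rho^iw/b$.

*Step 2: distribution functions.* Let $\tau^*$ be the midpoint of $\Delta$. Choose

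$$0<a_k<\cdots<a_0<\tau^*<t_1<\cdots<t_{k+1}<1,$$

and put $t_0=0$ and $O_i=(a_i,t_{i+1})$.

Choose increasing piecewise linear bijections $\psi_0,\ldots,\psi_k$ of $[0,1]$ with $\psi_i(y)\ge y$, and with $\psi_i(y)=y$ outside $O_i$. Require that $\psi_0(\tau^*)>\tau^*$ and that

$$\psi_i([a_{i-1},t_i])\subset(t_i,t_{i+1}),\qquad i\ge1 .$$

For example, send $a_{i-1}$ and $t_i$ to the two trisection points of $(t_i,t_{i+1})$ and interpolate. We choose $a_0$, $t_1$ and $\psi_0$ to depend only on $\Delta$.

Start from $\phi_{-1}(y)=W_{-1}(y)=\underline W_{-1}(y)=y$ and $D_{-1}=0$. For $i=0,\ldots,k$, define

$$\phi_i=\psi_i-(1/\bar e_i-1)D_{i-1},\qquad W_i=(1-e_i)W_{i-1}+e_i\phi_i,$$

$$\underline W_i=(1-\underline e_i)\underline W_{i-1}+\underline e_i\psi_i,\qquad D_i=W_i-\underline W_i .$$

The function $\phi_i$ depends on $\boldsymbol x$ only through $e_0,\ldots,e_{i-1}$, and $\underline W_i$ does not depend on $\boldsymbol x$. Substitution gives

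$$D_i=(1-e_i/\bar e_i)D_{i-1}+(e_i-\underline e_i)(\psi_i-\underline W_{i-1}).\tag{S.5}$$

Let $\|\cdot\|$ denote the Lipschitz constant in $y$. All these functions vanish at zero, so $\|\cdot\|$ also bounds their suprema. By (S.4), (S.5) and induction, $D_i$ vanishes outside $O_i$ and $\|D_i\|\le C\eta\rho^i$. Hence

$$\|\phi_i-\psi_i\|\le C\eta/\rho\to0 .$$

For large $s$, the following hold uniformly over $e_l\in[\underline e_l,\bar e_l]$.

(i) Each $\phi_i$ is a distribution function on $[0,1]$, with density bounded above and away from zero. For $i\ge0$, it equals $y$ outside $O_i$. Also $\phi_0=\psi_0$.

(ii) For $i\ge1$, $\phi_i$ takes values in $(t_i,t_{i+1})$ on $O_{i-1}$, and equals $\psi_i$ elsewhere.

(iii) If $l<i$, then $\phi_l\le\phi_i$. This is clear for $i=0$. For $i\ge1$, we have $\phi_l\le t_i<\phi_i$ on $O_{i-1}$, and $\phi_l(y)=y\le\psi_i(y)$ elsewhere.

The function $W_{l-1}$ is a convex combination of $\phi_{-1},\ldots,\phi_{l-1}$. So (S.5) and (iii) give

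$$\frac{\partial W_i}{\partial e_l}=(\phi_l-W_{l-1})\prod_{l<l'\le i}(1-e_{l'}/\bar e_{l'})\ge0,\qquad l\le i .\tag{S.6}$$

In particular, $\phi_i$ is nonincreasing in $e_0,\ldots,e_{i-1}$. Our alternative is

$$F(y\mid\boldsymbol x)=\phi_{H(\boldsymbol x)}(y).\tag{S.7}$$

*Step 3: membership in the class.* Let $t\in(t_i,t_{i+1})$ with $0\le i\le k$. By (i) and (ii),

$$Q_Y(t\mid\boldsymbol x)=\begin{cases}t,&H<i,\\ \phi_i^{-1}(t),&H=i,\\ \psi_H^{-1}(t),&H>i.\end{cases}$$

By (iii), these values are nonincreasing in $H$. The quantity $\max(H,i-1)$ depends only on blocks $i,\ldots,k$, and is nondecreasing in them. The value $\phi_i^{-1}(t)$ depends only on blocks $0,\ldots,i-1$, and is nondecreasing in them.

Thus the quantile is nondecreasing in the blocks below $i$ and nonincreasing in the others. For $t\ge t_{k+1}$, it equals $t$. The effects are therefore levelwise monotone, with reversals only at $t_1,\ldots,t_k$, and each covariate reverses at most once.

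By Lemma S1, the probability of $\{g_0=1\}$ given $g_0$ converges in probability to $1-\exp(-1)$. By Markov's inequality, the probability of $\{H\ge1\}$ given the $g_i$ converges in probability to zero. So, with probability tending to one, each of the strata $H=-1$ and $H=0$ has probability at least $1/4$. In that case

$$\Gamma(\tau^*)\ge\tfrac14\min_{0\le y\le1}\{|y-\tau^*|+|\psi_0(y)-\tau^*|\}=:\gamma_0>0 .$$

*Step 4: averaging over the functions $g_i$.* Apply Lemma S1 to each block, and include the truncation error. After averaging over the $g_i$, a sample from (S.7) is within total variation

$$(k+1)\{n^2(3/4)^w+2ne^{-w/2}\}=o(1)$$

of a sample in which all labels are conditionally independent with means $e_i$. The latter is an independent sample with conditional distribution function $W_k$.

Its density $W_k'$ is bounded away from zero. By (S.4) and (S.6), $\|\partial W_k/\partial e_l\|\le C\eta^{k-l}$. Changing one bit in block $l$ therefore changes $W_k'$ by at most

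$$C\eta^{k-l}\rho^lw/b\le C\rho^kw/b .\tag{S.8}$$

*Step 5: averaging over positions and directions.* Let $P_0$ be the law under which $\boldsymbol X$ is uniform on $\{0,1\}^J$ and $Y$ is independent of $\boldsymbol X$, with density $f_0(y)=EW_k'(y\mid\boldsymbol X)$.

The function $h=W_k'/f_0-1$ has mean zero in $\boldsymbol x$ for each $y$. It has the expansion

$$h(\boldsymbol x,y)=\sum_{A\ne\emptyset}h_A(y)\prod_{j\in A}(2x_j-1).$$

By (S.8) and Parseval's identity, for every $j$,

$$\sum_{A\ni j}\int h_A^2f_0\le\delta:=C\rho^{2k}w^2/b^2\asymp(\log s)^{4k+2}s^{-k-2}.\tag{S.9}$$

Place the $(k+1)b$ bits at uniformly random distinct positions among the $J$ covariates. Complement each independently with probability $1/2$. These operations preserve the class. Let $h^{(1)}$ and $h^{(2)}$ arise from two independent such choices. The chi-squared divergence of the resulting mixture from $P_0^n$ satisfies

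$$1+\chi^2=E(1+\Omega)^n\le Ee^{n\Omega},\qquad \Omega=E_{P_0}\{h^{(1)}h^{(2)}\}.$$

Condition on the two placements, and let $N$ be the number of positions they share. Then $\Omega$ is a multilinear polynomial, with no constant term, in $N$ independent signs. By (S.9) and the Cauchy–Schwarz inequality, the absolute coefficients of the terms containing any given sign sum to at most $\delta$.

Hence $|\Omega|\le N\delta$, and changing one sign changes $\Omega$ by at most $2\delta$. The bounded differences inequality (McDiarmid, 1989) bounds the conditional mean of $e^{n\Omega}$ by $\exp(Nn^2\delta^2/2)$. Combining the two bounds gives

$$1+\chi^2\le Ee^{zN},\qquad z=\min(n\delta,\,n^2\delta^2/2).$$

The variable $N$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Thus

$$1+\chi^2\le\exp\{(s^2/J)(e^z-1)\}.$$

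Let $x=\sqrt J/s$ and $c_1\in(0,1)$. If the constant $c$ in the theorem is small enough, then $n\delta\le c_1\log(1+x)$. Treating $x\le1$ and $x>1$ separately gives $z\le c_1\log(1+x^2)$. So $e^z-1\le c_1x^2$, and $\chi^2\le e^{c_1}-1$.

Finally, condition the prior on the event in Step 3, which changes total variation by $o(1)$. We obtain a mixture of $n$-sample laws from $\mathcal P(J,s,k,\gamma)$ whose total variation distance from $P_0^n$ is at most

$$\tfrac12(e^{c_1}-1)^{1/2}+o(1).$$

This is at most $\varepsilon$ for small $c_1$ and large $s$. The two error probabilities of any test then sum to at least $1-\varepsilon$. ∎

### S2. Proofs for Section 3

#### S2.1 Proofs of Theorem 4 and Corollary 1

Let $S=\mathcal M_{(0,1)}$. For $\mathcal C\subseteq S$ and $j\notin\mathcal C$, define

$$h_\tau=F\{Q_Y(\tau\mid\boldsymbol X_{\mathcal C})\mid\boldsymbol X\}-\tau,\qquad w_j(\mathcal C)=\sup_{\tau\in\Delta}E\,|E(h_\tau\mid\boldsymbol X_{\mathcal C},X_j)| .$$

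By independence, $w_j(\mathcal C)=0$ for $j\notin S$.

Suppose that $\mathcal C$ omits a member of $\mathcal M_\Delta(\gamma)$. Then, for some $\tau\in\Delta$, the variable $\Gamma_{\mathcal C}=E(|h_\tau|\mid\boldsymbol X_{\mathcal C})$ has mean at least $\gamma$. Hence

$$E\{\Gamma_{\mathcal C}I(\Gamma_{\mathcal C}\ge\gamma/2)\}\ge\gamma/2 .$$

The conditions of Theorem 2 hold within each cell of $\boldsymbol X_{\mathcal C}$. Since $|R_j|\le1$,

$$\sum_{j\in S\setminus\mathcal C}w_j(\mathcal C)\ge\sum_{j\in S\setminus\mathcal C}E\,|E(R_jh_\tau\mid\boldsymbol X_{\mathcal C})|\ge\frac{\gamma}{16\Lambda(s,k,\gamma/2)^k}.$$

Thus some $j\in S\setminus\mathcal C$ has $w_j(\mathcal C)\ge\theta$.

Put $\epsilon=\theta/(15K^{s+1})$. We may assume $\epsilon\ge1/n$, since otherwise the stated probability bound is negative.

Consider all cells obtained by fixing some of the coordinates in $S\cup\{j\}$, for some $j$. There are at most $p(K+1)^{s+1}$ of them. For each cell, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variable equal to $Y$ on the cell and to $+\infty$ elsewhere. With the probability stated in the theorem, every event $\{Y\le y,\ \boldsymbol X\in\text{cell}\}$ has empirical probability within $\epsilon$ of its true probability. The same holds for the cells themselves.

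On this event, compare a summand of $\widehat w_j(\mathcal C)$ with its population value. If the true conditional quantile is used, the error is at most $2\epsilon$. Replacing it by the sample quantile changes the summand by at most the empirical mass between the two quantiles in the cell $\boldsymbol z_{\mathcal C}$. That mass is at most $2\epsilon+1/n$. Therefore

$$|\widehat w_j(\mathcal C)-w_j(\mathcal C)|\le5K^{s+1}\epsilon=\theta/3$$

for all $\mathcal C\subseteq S$ and $j\notin\mathcal C$.

By induction, the procedure adds only members of $S$, so it stops within $s+1$ passes. It cannot stop while a member of $\mathcal M_\Delta(\gamma)$ is omitted. This proves Theorem 4.

In either case of Corollary 1, $s^2K^{2s+2}\Lambda(s,k,\gamma/2)^{2k}=n^{o(1)}$. The failure probability is then at most $\exp\{O(n^a)-n^{1-2\zeta-o(1)}\}$, which tends to zero. ∎

#### S2.2 Proof of Theorem 5

We again construct outcomes in $(0,1)$. Take $O_0$, $t_1$, $\psi_0$ and $\psi_1$ from S1.5 with $k=1$.

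Let $\kappa(y)=c_0\{\psi_0(y)-y\}$. This function is nonnegative, positive at $\tau^*$ and zero outside $O_0$. Choose $c_0>0$ so small that $y+\kappa(y)$ and $\psi_1-\kappa$ are strictly increasing, and $\psi_1-\kappa>t_1$ on $O_0$.

On the first $b=s-1$ covariates, draw $g$ as in S1.4 with $\lambda=1$ and $w=\lfloor\sqrt b\rfloor$. Let $e$ be its mean function. Choose $j^*$ uniformly among the other covariates, and set

$$F(y\mid\boldsymbol x)=\begin{cases}y+\kappa(y)\,e(\boldsymbol x)\,x_{j^*},&g(\boldsymbol x)=0,\\ \psi_1(y)-\kappa(y)\{1-e(\boldsymbol x)\}\,x_{j^*},&g(\boldsymbol x)=1.\end{cases}$$

*Monotonicity.* Both expressions are nondecreasing in $e$, and the second is always at least the first. Hence every conditional quantile is nonincreasing in the first $b$ covariates.

The bit $x_{j^*}$ matters only for $y\in O_0$. There, the first expression is below $t_1$ and the second is above $t_1$. So the quantile is nonincreasing in $x_{j^*}$ at levels below $t_1$, and nondecreasing at levels above $t_1$. There is at most one reversal level.

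*Signal.* When $g=0$, for every $y$, the average of $|F(y\mid\boldsymbol x)-\tau^*|$ over $x_{j^*}$ is at least

$$\tfrac12\max\{|y-\tau^*|,\ \kappa(y)e(\boldsymbol x)\}\ge c\,e(\boldsymbol x).$$

By Chebyshev's inequality, twice the proportion of ones among the first $b$ covariates is within $2/\sqrt b$ of one with probability at least $3/4$. On that event, $e$ is bounded away from $0$ and $1$ for large $s$. Hence $E\{e(1-e)\}$ is bounded below.

By Lemma S1, $E\{e(1-g)\mid g\}$ is bounded below with probability tending to one. Thus $j^*\in\mathcal M_\Delta(\gamma_1)$ with probability tending to one, for some $\gamma_1=\gamma_1(\Delta)>0$.

*Indistinguishability.* We have $n^2(3/4)^w\to0$. By Lemma S1, after averaging over $g$, the sample is within total variation $o(1)$ of an independent sample with conditional distribution function

$$(1-e)(y+\kappa e\,x_{j^*})+e\{\psi_1-\kappa(1-e)x_{j^*}\}=(1-e)y+e\psi_1 .$$

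This law does not involve $j^*$. There are at least $p/2$ equally likely values of $j^*$. Under this law, a list of size at most $p/4$ therefore contains $j^*$ with probability at most $1/2$.

Averaged over $(g,j^*)$, the probability that $j^*$ belongs to $\mathcal M_\Delta(\gamma_1)$ and is missed is at least $1/2-o(1)$. For large $s$, some fixed $(g,j^*)$ gives probability at least $1/3$. ∎

## References

Angrist, J., V. Chernozhukov, and I. Fernández-Val (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica 74*, 539–563.

Arias-Castro, E., E. J. Candès, and Y. Plan (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *The Annals of Statistics 39*, 2533–2556.

Barut, E., J. Fan, and A. Verhasselt (2016). Conditional sure independence screening. *Journal of the American Statistical Association 111*, 1266–1277.

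Blum, A., C. Burch, and J. Langford (1998). On learning monotone Boolean functions. *Proceedings of the 39th Symposium on Foundations of Computer Science*, 408–415.

Cui, Y. and L. Peng (preprint). Global group testing and screening with dynamic effects. *Statistica Sinica*, Preprint SS-2023-0285. doi:10.5705/ss.202023.0285.

Dachman-Soled, D., V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1405.5268.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B 70*, 849–911.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics 4*, 1476–1526.

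Kahn, J., G. Kalai, and N. Linial (1988). The influence of variables on Boolean functions. *Proceedings of the 29th Symposium on Foundations of Computer Science*, 68–80.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*, 1009–1052.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability 18*, 1269–1283.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica 16*, 243–258.

Wang, H. J., I. W. McKeague, and M. Qian (2018). Testing for marginal linear effects in quantile regression. *Journal of the Royal Statistical Society, Series B 80*, 433–452.

Zhang, X., S. Yao, and X. Shao (2018). Conditional mean and quantile dependence testing in high dimension. *The Annals of Statistics 46*, 219–246.

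Zheng, Q., L. Peng, and X. He (2015). Globally adaptive quantile regression with ultra-high dimensional data. *The Annals of Statistics 43*, 2225–2258.

Zhu, L., Y. Zhang, and K. Xu (2018). Measuring and testing for interval quantile dependence. *The Annals of Statistics 46*, 2683–2710.
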